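# Free Model Selection for Collaborative Filtering Bandits on Short Random Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit recommender must decide how much to share across users. It can pool them, cluster them, co-cluster them with the items, factorize their preferences, or treat them separately. In general contextual bandits, no algorithm can match the best of several such models. We show that in collaborative filtering one can. We assume bounded payoffs, i.i.d. users, and i.i.d. lists of at most $c$ items drawn independently of the user. A single algorithm then has expected regret $\tilde O(\sqrt{cpT})$ under each of the five models, where $p$ is that model's number of parameters. For bounded $c$, all these rates are minimax optimal up to logarithms. No gap or eigenvalue condition is needed. The algorithm is efficient given least-squares oracles for the models.

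Under the same assumptions, we obtain polynomial-time model selection for $c$-armed linear contextual bandits, with regret $\tilde O(\sqrt{cd_*T})$ in the unknown true dimension $d_*$. Finally, for two-item lists, $n$ users, $d\le n^2$ items and long horizons, we locate the limit of the phenomenon. Up to logarithms, adaptation between arbitrary models of sizes $B\ll p$ is free exactly when $Bp^3\ge (nd)^2$.

## 1. Introduction

Li, Karatzoglou and Gentile [15] introduced collaborative filtering bandits, where each item splits the users into a few clusters and only a few distinct splits occur. They compare their algorithm, COFIBA, with a single bandit shared by all users, with a clustering of the users, and with one bandit per user. The relative merits of these baselines change with the dataset and with time. Their paper closes by asking for a combination of bandit algorithms that performs about as well as the best one at every stage.

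The obstacle is exploration. A small model is learned quickly, so an algorithm matching its regret must soon stop showing the items that this model considers poor. If the model is wrong for some users, those are the recommendations that would reveal it. For general contextual bandits, this conflict makes optimal model selection impossible, even on i.i.d. data [18]. With $n$ users and dimension $d$, general-purpose combiners that preserve the $\sqrt{dT}$ regret of the shared model guarantee about $p\sqrt{T/d}$ on a model of size $p$. When $p\ge n\gg d^2$, this is worse than not collaborating at all.

In this paper we show that the conflict disappears when users and short lists arrive at random. The reason is that checking a fitted model takes much less data than correcting it. There are $nd$ unknown preference parameters, but the error of a predictor can be measured as accurately as a model with $\sqrt{nd}$ parameters can be learned. Every personalized model above has at least $n+d$ parameters, so the check is affordable.

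Our algorithm, AUDIBA (AUDIted BAndits), checks its own predictions on random panels of users and explores more only when a check fails. In the stochastic setting of Section 2, we prove three results.

- AUDIBA simultaneously attains the rates of the shared, clustered, co-clustered, low-rank and individual models. It knows neither the numbers of clusters nor the rank (Corollary 1).
- With one user, it solves the linear model selection problem of Foster, Krishnamurthy and Luo [6] for bounded payoffs, with no condition on the distribution of the features (Corollary 2).
- For arbitrary models there can be a price for adaptation. On two-item lists, with $d\le n^2$ items and long horizons, the price paid by AUDIBA is optimal up to logarithms (Theorems 1 and 2).

Our bounds carry a factor $\sqrt c$, and we claim optimality only for bounded $c$.

## 2. Learning Model

Let $\mathcal U=\{1,\dots,n\}$ be the set of users. In round $t=1,\dots,T$, the learner receives a user $i_t\sim\nu$ and a nonempty list $C_t\sim\mathcal D$ of at most $c$ items. These are independent of each other and of the past. Both distributions are arbitrary and unknown, and the items within a list may be dependent. Unlike in [15], the length of the list may not depend on the user or on the past.

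The learner recommends $\bar x_t\in C_t$ and observes a payoff $a_t\in[0,1]$ with conditional mean $f^*(i_t,\bar x_t)$. Replacing $a_t$ by a coin flip of bias $a_t$, we may assume that payoffs are Bernoulli. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_{x\in C_t}f^*(i_t,x)-f^*(i_t,\bar x_t)\Big).$$

The learner knows $n$, $c$ and $T$, and has two kinds of tools.

**Feature maps.** There are maps $\phi_1,\dots,\phi_J$, with $\phi_j(x)\in\mathbb R^{d_j}$. Map $j$ is *correct* if $f^*(i,x)=u_i^\top\phi_j(x)$ for some vectors $u_1,\dots,u_n$. Let $d_*$ be the least dimension of a correct map, and $d_*=\infty$ if there is none. For a catalog of $d$ items, the one-hot encoding is always correct.

**Estimators.** There are $K$ regression procedures, each turning a sample into a $[0,1]$-valued predictor. Any fixed randomized recommendation rule induces a distribution $\mu$ on user-item pairs, and we write $\|h\|_\mu^2=\mathbb E_\mu h^2$. The *effective size* of the instance is the least $p\ge1$ for which one of the estimators satisfies
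$$\mathbb E\|\hat f-f^*\|_\mu^2\le p/N \tag{1}$$
on $N$ i.i.d. rounds, for every such $\mu$ and every $N\le T$. The learner knows neither $p$ nor $d_*$.

The main example has $f^*(i,x)=u_i^\top x$, with $x\in\mathbb R^d$, $\|x\|\le1$, $\|u_i\|\le\sqrt d$ and $n,d\ge2$. We consider the following models $\mathcal M$.

| Model | Constraint | Size $p_{\mathcal M}$ |
|---|---|---|
| Shared | all $u_i$ are equal | $d$ |
| Clustered | at most $m$ distinct $u_i$ | $n+md$ |
| Co-clustered (one-hot items) | items form $g$ groups; each group has a partition of $\mathcal U$ into at most $m$ clusters, on which each of its items has constant mean | $gn+md$ |
| Low rank | the $u_i$ span at most $r$ dimensions | $r(n+d)$ |
| Individual | none | $nd$ |

The third row is the model of [15] without its gap assumption.

## 3. Related Work

The clustering algorithms of [8, 15] do not need the number of clusters. Their analyses, however, require a gap between clusters, and collaboration provably helps only after each user has been estimated to within that gap. Pal et al. [21] obtain regret additive in the numbers of users and items under incoherence conditions. Lee et al. [14] remove these conditions. Lu and Zhang [17] reach the optimal $\tilde O(\sqrt{m(n+d)T})$ for one partition into a known number $m$ of clusters. These three papers offer the whole catalog in every round and pay no factor $\sqrt c$. We do not improve on them in that setting.

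General-purpose combiners [2, 20] lose polynomially in the size of the best model. Marinov and Zimmert [18] show that such a loss is unavoidable for general classes, and Zhu and Nowak [23] show the same for linear bandits with many actions. Trade-offs of this type go back to Lattimore [13].

For linear contextual bandits with few actions, Foster et al. [6] obtain $\tilde O(d_*^{1/3}T^{2/3})$ and $\tilde O(T^{3/4}+\sqrt{d_*T})$ under an eigenvalue condition, and leave $\sqrt{d_*T}$ open. Muthukumar and Krishnamurthy [19] remove the eigenvalue condition at a rate slower than $\sqrt T$. The guarantees in [9, 12] depend on how badly the smaller classes are misspecified. To our knowledge, the rate in Corollary 2 was not known without assumptions of these kinds.

We use two existing ideas. The first is inverse gap weighting [1, 7], and Lemma 1 is a pointwise form of its analysis by Simchi-Levi and Xu [22]. The second is that a squared regression error can be estimated at a cost equal to the square root of the dimension [5, 11]. This idea was brought to bandits in [6], and it also underlies the adaptive confidence sets for matrix completion in [4].

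What is new is the use of this estimate to set the amount of exploration, under the weighted design itself and with unknown covariances. We also concentrate the test on panels of users, which is what makes the trade-off tight.

## 4. The Algorithm

Fix a user $i$ and a list $C$. For a predictor $f$, let $\Delta_f(x)=\max_{x'\in C}f(i,x')-f(i,x)$. The *rule $(f,\eta)$* recommends each $x\in C$ with probability
$$\pi_\eta(x\mid i,C)=\frac1{c+\eta\,\Delta_f(x)},$$
in which case the round is *marked*. With the remaining probability it recommends a maximizer of $f$, and the round is unmarked. Smaller $\eta$ means more exploration.

Let $L=\lceil C_0\log(2nJKT)\rceil$ for a large absolute constant $C_0$. Let $\Lambda=\{2^{-s}:0\le s\le\lfloor\log_2n\rfloor\}$. A *batch* consists of $N$ rounds.

> **AUDIBA.** Input: an exploration floor $B\ge1$. Init: $f\equiv0$, $N=1$, $q=B$.
>
> Repeat the following *trial* until round $T$.
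>
> 1. Set $\eta=\sqrt{cN/q}$.
> 2. **Fit.** Play $L+1$ batches with rule $(f,\eta)$. Run every estimator on each of the first $L$ batches. Let $f'$ be the output with least squared loss on the last batch. Set $w_i=N/(2N_i+2L)$, where $N_i$ counts the visits of user $i$ in that batch.
> 3. **Audit.** For each $\lambda\in\Lambda$, draw $L$ independent *panels*, each containing every user independently with probability $\lambda$. For each panel, play $L$ batches, using rule $(f,\lambda\eta)$ for its members and rule $(f,\eta)$ for the other users.
> 4. If, for some $\lambda$, more than half of the panels *object*, reject $f'$ and set $q\leftarrow2q$. Otherwise accept it, and set $f\leftarrow f'$, $N\leftarrow2N$, $q\leftarrow B$.

It remains to say when a panel objects. Fix a map $j$, and put $k=d_j+1$ and $\psi_i(x)=(\phi_j(x),f'(i,x))\in\mathbb R^k$. Consider a panel member $i$ and a batch with lists $C_1,\dots,C_N$. Define
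$$A_{is}=\sum_{x\in C_s}\pi_{\lambda\eta}(x\mid i,C_s)\,\psi_i(x)\psi_i(x)^\top,\qquad S_i=\sum_{s=1}^NA_{is}.$$
The matrix $S_i$ uses all lists in the batch, including those shown to other users. This lets the test work when each user has far fewer than $d_j$ visits.

With residuals $y_s=a_s-f'(i_s,\bar x_s)$ and pseudoinverse $S_i^+$, let
$$U_i=w_i\sum_{s\ne t}y_sy_t\;\psi_i(\bar x_s)^\top S_i^+\psi_i(\bar x_t),$$
where $s$ and $t$ range over the marked rounds of user $i$ in the batch. For a set $Q$ of panel members, let $U_Q=\sum_{i\in Q}U_i$. Define the threshold
$$\tau(s)=300\big(q+\sqrt{sk}\big).$$
A panel *objects* if there are a map $j$ and a set $Q$, either the whole panel or a single member, such that $U_Q>\tau(|Q|)$ in more than half of the panel's batches.

Apart from calls to the estimators and evaluations of their outputs, the running time is polynomial in $n,c,T,J,K$ and $\max_jd_j$.

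## 5. Regret Analysis

The $\tilde O$-notation hides powers of $\log(nJKT)$, and also of $\log d$ in Corollary 1.

**Theorem 1.** *In the setting of Section 2, for every $B\ge1$, AUDIBA satisfies*
$$\mathbb E R_T=\tilde O\left(\sqrt{c(B+p)T}+\min\Big\{p\sqrt{cT/B},\ \sqrt{cHT}+n+d_*\Big\}\right),$$
*where*
$$H=\frac{(nd_*)^{2/3}}{B^{1/3}}+\frac{d_*}{B}.$$

The first term is what inverse gap weighting would achieve if it were told $p$, plus the cost of the floor. The minimum is the price of adaptation. Its first branch is the usual price of combining algorithms. Its second branch does not grow with $p$.

**Corollary 1 (best of all models).** *In the main example, take $B=d$, the identity feature map, and one least-squares estimator for each model in the table and each value of $m,g,r$. Then, simultaneously for all models $\mathcal M$ that contain $f^*$,*
$$\mathbb ER_T=\tilde O\big(\sqrt{c\,p_{\mathcal M}T}\big).$$
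*For every model other than the shared one, whether or not it contains $f^*$,*
$$\mathbb ER_T=\tilde O\big(\sqrt{c\,p_{\mathcal M}T}+\sqrt c\,\varepsilon_{\mathcal M}T\big),\qquad 
\varepsilon_{\mathcal M}^2=\inf_{f\in\mathcal M}\mathbb E\max_{x\in C}(f-f^*)^2(i,x).$$

The second bound lets the best model depend on the horizon. Coarse clusters can give the smallest bound when $T$ is small, and finer ones when it is large.

For bounded $c\ge2$, each rate in the first bound is optimal up to logarithms, even for a learner that knows the model. Take one-hot items, uniform users, and lists made of a fixed default item and a uniformly random other item. Suppose $2\le m\le n$, $g<d$ and $2\le r\le\min\{n,d\}$. Splitting either the users or the items into nearly equal groups embeds $\Omega(p_{\mathcal M})$ independent two-armed problems in $\mathcal M$. The two-armed lower bound [3] then gives regret $\Omega(\sqrt{p_{\mathcal M}T})$ for $T\ge p_{\mathcal M}$.

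**Corollary 2 (linear model selection).** *Consider a contextual bandit with $c$ actions, i.i.d. contexts and payoffs in $[0,1]$. Suppose that the mean payoff is linear in at least one of $J$ given feature maps, and let $d_*$ be the least dimension of such a map. A polynomial-time algorithm that does not know $d_*$ has $\mathbb ER_T=\tilde O(\sqrt{cd_*T})$.*

The next theorem shows that the price in Theorem 1 is necessary.

**Theorem 2.** *There are absolute constants $\kappa,C_1>0$ with the following property. Let $d\ge2$, $B\ge1$, $p\ge C_1\log(2nd)$ and $T\ge nd$. Consider uniform users, $d$ one-hot items, and the two-item lists just described. There are an instance $f_0$ and a class $\mathcal F$ with $\log|\mathcal F|\le p$ such that every algorithm with $\mathbb ER_T\le\sqrt{BT}$ on $f_0$ has, on some member of $\mathcal F$,*
$$\mathbb ER_T\ge\frac{\kappa\sqrt T}{8\log(2T)}\min\left\{\frac p{\sqrt B},\ \frac{(nd)^{1/3}}{B^{1/6}}\right\}-3\sqrt{BT}.$$

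When $d\le n^2$ and $T\ge(n+d)^2$, the terms $d/B$ and $n+d$ in Theorem 1 are dominated, and the two theorems give the same price. In this range, up to logarithms, the rates $\sqrt{BT}$ and $\sqrt{pT}$ with $p\gg B$ are simultaneously achievable for all classes of these sizes if and only if $Bp^3\ge(nd)^2$. For $n=d$, the sizes of the shared and two-cluster models lie on this boundary.

### 5.1 From prediction error to regret

Write $\Delta=\Delta_{f^*}$. The *distortion* $b_f(i,C)$ is the least $b\ge0$ such that, for all $x\in C$,
$$\Delta(x)\le2\Delta_f(x)+b\qquad\text{and}\qquad\Delta_f(x)\le2\Delta(x)+b.$$
It is at most 1. Let $b(f)$ be its expectation over $(i,C)$.

Given a current predictor $f$ and a candidate $f'$, put $h=f^*-f'$ and
$$e_\eta(i,C)=\sum_{x\in C}\pi_\eta(x\mid i,C)\,h(i,x)^2.$$
Since $\eta e_\eta=\sum_xh^2/(c/\eta+\Delta_f)$,
$$\eta\,e_\eta(i,C)\ \text{ is nondecreasing in }\eta. \tag{2}$$

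**Lemma 1.** *For every $\eta>0$, rule $(f,\eta)$ has expected regret at most $b_f(i,C)+2c/\eta$ at $(i,C)$. Moreover,*
$$b(f')\le\frac{b(f)}8+\frac c{8\eta}+32\,\mathbb E\min\{\eta e_\eta,1\}.$$

*Proof.* The first claim follows from $\sum_x\pi_\eta(x)\Delta_f(x)\le c/\eta$.

For the second, fix $(i,C)$. For each $x\in C$,
$$|h(i,x)|\le\sqrt{e_\eta\,(c+\eta\Delta_f(x))}\le\frac{c/\eta+\Delta_f(x)}{32}+8\eta e_\eta\le\frac{\Delta(x)}{16}+\beta,$$
where $\beta=(c/\eta+b_f)/32+8\eta e_\eta$. Hence the maxima of $f'$ and $f^*$ on $C$ differ by at most $\beta$, and $|\Delta_{f'}-\Delta|\le\Delta/16+2\beta$. This gives $b_{f'}\le4\beta$. Combine it with $b_{f'}\le1$ and take expectations. ∎

The truncation at 1 matters. It allows the audit to ignore a few contexts, at a cost that is not multiplied by $\eta$.

### 5.2 The test statistic

Fix $f$, $f'$, the weights, a map $j$, a panel of rate $\lambda$, and a subset $Q$ of the panel. Put $\rho_i=w_i\nu_i$ and $e_{is}=e_{\lambda\eta}(i,C_s)$.

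**Lemma 2.** *Suppose that $\rho_i\le1$ for all $i$. Conditionally on the lists of a batch, the following hold.*

*(a) With $E_Q=\sum_{i\in Q}\nu_i\sum_se_{is}$, we have $\mathbb EU_Q\le E_Q$ and $\operatorname{Var}U_Q\le2|Q|k+16E_Q$.*

*(b) If map $j$ is correct, then $\operatorname{Var}U_Q\le2|Q|k+4\,\mathbb EU_Q$. Moreover, there are sets $O_i$ of at most $2k$ indices each such that*
$$\mathbb EU_Q\ge\frac12\sum_{i\in Q}\nu_i\rho_i\sum_{s\notin O_i}e_{is}.$$

*Proof.* Let $G_i=(S_i^+)^{1/2}$ and $P_{is}=G_iA_{is}G_i$. These matrices are positive semidefinite, and $\sum_sP_{is}$ is the projection onto the range of $S_i$.

Define $Z_s\in\bigoplus_{i\in Q}\mathbb R^k$ as follows. If round $s$ is marked and $i_s=i\in Q$, then block $i$ of $Z_s$ is $\sqrt{w_i}\,y_sG_i\psi_i(\bar x_s)$. All other blocks are zero. Then $U_Q=\sum_{s\ne t}\langle Z_s,Z_t\rangle$.

Given the lists, the $Z_s$ are independent and each $i_s$ still has law $\nu$. Since $|y_s|\le1$,
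$$\mathbb EZ_sZ_s^\top\preceq\Gamma_s:=\bigoplus_{i\in Q}\rho_iP_{is},\qquad\sum_s\Gamma_s\preceq I.$$
Write $\zeta_s=\mathbb EZ_s$, $\zeta=\sum_s\zeta_s$ and $\bar Z_s=Z_s-\zeta_s$. Then
$$\mathbb EU_Q=\|\zeta\|^2-\sum_s\|\zeta_s\|^2,\qquad
U_Q-\mathbb EU_Q=\sum_{s\ne t}\langle\bar Z_s,\bar Z_t\rangle+2\sum_s\langle\bar Z_s,\zeta-\zeta_s\rangle.$$
The last two sums are uncorrelated. The first has variance $2\sum_{s\ne t}\operatorname{tr}(\operatorname{Cov}Z_s\operatorname{Cov}Z_t)\le2|Q|k$. Therefore
$$\operatorname{Var}U_Q\le2|Q|k+4\sum_s(\zeta-\zeta_s)^\top\Gamma_s(\zeta-\zeta_s). \tag{3}$$

(a) By Cauchy–Schwarz, $\langle v,\zeta_s\rangle^2\le(v^\top\Gamma_sv)\sum_{i\in Q}\nu_ie_{is}$ for every $v$. It follows that $\sum_s\|\zeta_s\|^2\le E_Q$ and, by Cauchy–Schwarz over $s$, that $\|\zeta\|^2\le E_Q$. The sum in (3) is at most $2\|\zeta\|^2+2\sum_s\|\zeta_s\|^2\le4E_Q$.

(b) Since $f'$ is a coordinate of $\psi_i$, we have $h(i,\cdot)=\theta_i^\top\psi_i$ for some $\theta_i$. Let $v_i=S_i^{1/2}\theta_i$. Then $e_{is}=v_i^\top P_{is}v_i$, and block $i$ of $\zeta_s$ is $\nu_i\sqrt{w_i}\,P_{is}v_i$. Thus
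$$\mathbb EU_Q=\sum_{i\in Q}\nu_i\rho_i\sum_sv_i^\top(P_{is}-P_{is}^2)v_i,$$
and every term is nonnegative. The sum in (3) equals
$$\sum_{i\in Q}\nu_i\rho_i^2\sum_sv_i^\top P_{is}(I-P_{is})^2v_i\le\mathbb EU_Q.$$
Finally, let $O_i=\{s:\|P_{is}\|>1/2\}$. Since $\sum_s\operatorname{tr}P_{is}\le k$, we have $|O_i|\le2k$. For $s\notin O_i$, we have $P_{is}-P_{is}^2\succeq P_{is}/2$. ∎

### 5.3 The audit

We use the following Chernoff bounds for a sum $X$ of independent $[0,1]$ variables:
$$\Pr(X<\mathbb EX/2-L)\le e^{-L},\qquad\Pr(X>2\mathbb EX+L)\le e^{-L}. \tag{4}$$
Below, *with high probability* means with failure probability at most $\operatorname{poly}(n,J,K,L)\,e^{-\Omega(L)}$, conditionally on the past. Applying (4) to the counts $N_i$ shows that, with high probability,
$$\rho_i\le1\ \text{ for all }i,\qquad\rho_i\ge1/8\ \text{ whenever }\nu_i\ge L/N. \tag{5}$$

**Lemma 3.** *Fix a trial up to the end of Step 2 and assume (5). Let $\mu$ be the distribution induced by rule $(f,\eta)$. With high probability, the following hold.*

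*(a) If $\|h\|_\mu^2\le q/N$, then $f'$ is accepted.*

*(b) If $f'$ is accepted and $k=d_*+1<\infty$, then for every $\lambda\in\Lambda$,*
$$N\,\mathbb E\min\{\lambda\eta\,e_{\lambda\eta},1\}=O\Big(L\eta\big(q+\sqrt{\lambda nk}\big)+nL+k\Big).$$

*Proof.* (a) For a panel $\mathcal P$ of rate $\lambda$, let $\bar E=N\sum_{i\in\mathcal P}\nu_i\,\mathbb E_C\,e_{\lambda\eta}(i,C)$. By (2), its mean over the choice of panel is
$$N\lambda\,\mathbb Ee_{\lambda\eta}\le N\,\mathbb Ee_\eta\le N\|h\|_\mu^2\le q.$$
So $\bar E\le10q$ with probability at least $0.9$. With high probability, this holds for a majority of the panels at every rate.

Take such a panel, any map, and any $Q\subseteq\mathcal P$. In each batch, $E_Q\le100q$ with probability at least $0.9$. Given this, Lemma 2(a) and Chebyshev's inequality yield
$$U_Q\le100q+\sqrt{10\,(2|Q|k+1600q)}\le\tau(|Q|)$$
with probability at least $0.9$. The batches are independent. By Hoeffding's inequality and a union bound, with high probability none of these panels objects.

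(b) Use a correct map of dimension $d_*$. Define
$$\epsilon_i(\lambda)=\mathbb E_C\min\{\lambda\eta\,e_{\lambda\eta}(i,C),1\},\qquad
z_i(\lambda)=\nu_i\Big(\epsilon_i(\lambda)-\frac{2L+4k}N\Big)_+\mathbf 1\{\nu_i\ge L/N\}.$$
By (2), $z_i$ is nondecreasing in $\lambda$. Also,
$$\sum_i\nu_i\epsilon_i(\lambda)\le\sum_iz_i(\lambda)+\frac{nL+2L+4k}N. \tag{6}$$
Put $\alpha(s)=64\eta\,\tau(s)/N$. Call a panel of rate $\lambda$ *alarming* if $\sum_{i\in Q}z_i(\lambda)>\lambda\alpha(|Q|)$, where $Q$ is the whole panel or a single member.

*Alarming panels object.* By (4), with high probability the lists of a batch satisfy $\sum_s\min\{\lambda\eta e_{is},1\}\ge N\epsilon_i(\lambda)/2-L$ for all $i$. Deleting the indices in $O_i$ removes at most $2k$ from this sum. Lemma 2(b) and (5) then give
$$\mathbb E[U_Q\mid\text{lists}]\ge\frac N{32\lambda\eta}\sum_{i\in Q}z_i(\lambda)>2\tau(|Q|).$$
By the variance bound in Lemma 2(b), the conditional probability that $U_Q\le\tau(|Q|)$ is at most $8/600^2+16/600<0.03$. So an alarming panel objects with high probability.

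Consequently, if panels of some rate are alarming with probability at least $0.9$, then $f'$ is rejected with high probability. Assume that no rate has this property. Fix $\lambda_0\in\Lambda$ and write $z_i=z_i(\lambda_0)$. We bound $\sum_iz_i$ in two parts.

*Users with $z_i>\lambda_0\alpha(1)$.* The panel of rate 1 contains everyone, so no user has $z_i>\alpha(1)$. For $\lambda\ge\lambda_0$, fewer than $3/\lambda$ users have $z_i>\lambda\alpha(1)$. Otherwise a panel of rate $\lambda$ would contain one of them with probability at least $1-e^{-3}>0.9$. Summing over the ranges $(\lambda\alpha(1),2\lambda\alpha(1)]$, these users contribute at most $6|\Lambda|\alpha(1)$.

*The remaining users.* Let $z$ be their total, and let $X$ be their total within a panel of rate $\lambda_0$. Then $\mathbb EX=\lambda_0z$ and $\operatorname{Var}X\le\lambda_0^2\alpha(1)z$.

Suppose that $z>100\,\alpha(\lambda_0n)$. Since $\lambda_0n\ge1$, Chebyshev's inequality gives $X\ge\lambda_0z/2$ with probability at least $0.96$. By Markov's inequality, the panel has at most $25\lambda_0n$ members with probability at least $0.96$. As $\alpha(25\lambda_0n)\le5\alpha(\lambda_0n)$, the panel is alarming with probability at least $0.92$. This is a contradiction.

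Hence $\sum_iz_i=O(L\,\alpha(\lambda_0n))$, and (6) completes the proof. ∎

### 5.4 Proofs of the upper bounds

We use one standard fact. Let $\hat f$ minimize the squared loss on $N$ i.i.d. rounds over a finite set $\mathcal G$ of $[0,1]$-valued predictors. Then, with probability at least $1-\delta$,
$$\|\hat f-f^*\|_\mu^2\le3\min_{f\in\mathcal G}\|f-f^*\|_\mu^2+O\Big(\frac{\log(2|\mathcal G|/\delta)}N\Big). \tag{7}$$
This follows from Bernstein's inequality and a union bound, because the excess loss of $f$ is bounded by 1, has mean $\|f-f^*\|_\mu^2$, and has variance at most four times its mean.

*Proof of Theorem 1.* For the analysis, complete the last trial even if it runs past round $T$. There are at most $T$ trials, and $N\le T$ in each.

By (1) and Markov's inequality, the best estimator has error at most $2p/N$ on each training batch with probability at least $1/2$. By (7), with high probability,
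$$\|h\|_\mu^2\le\bar p/N,\qquad\bar p=O(p+L). \tag{8}$$
Call a trial *regular* if (5), (8) and the conclusions of Lemma 3 hold. For large $C_0$, all trials are regular with probability at least $1-1/T$. The opposite event contributes at most 1 to the expected regret. It therefore suffices to sum over trials whose predecessors are all regular.

A regular trial accepts whenever $q\ge\min\{\bar p,N\}$. So the trials under consideration have $q\le\bar q:=\max\{B,2\bar p\}$. There are at most $L$ of them for each value of $N$, and at most $L^2$ in total.

Consider a regular trial that accepts. Lemma 1 and (8) give
$$Nb(f')\le Nb(f)/8+O\Big(\sqrt{c\bar qN}+\bar p\sqrt{cN/B}\Big). \tag{9}$$
If $k=d_*+1<\infty$, we can instead apply Lemma 1 with $\lambda\eta$ in place of $\eta$, followed by Lemma 3(b). For every $\lambda\in\Lambda$,
$$Nb(f')\le Nb(f)/8+O(L)\sqrt{cN}\left(\frac{\sqrt q}\lambda+\sqrt{\frac{\lambda nk}q}\right)+O(nL+k). \tag{10}$$
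Choose $\lambda$ within a factor 2 of the point of $[1/n,1]$ closest to $(q^2/(nk))^{1/3}$. Since $B\le q\le\bar q$, the bracket in (10) is
$$O\Big(\sqrt q+(nk)^{1/3}q^{-1/6}+\sqrt{k/q}\Big)=O\big(\sqrt{\bar q}+\sqrt H\big).$$

Let $\Xi$ be the expression inside $\tilde O$ in the theorem. Together, (9) and (10) give $Nb(f')\le Nb(f)/8+\tilde O(\Xi)$. On acceptance $N$ doubles, so the new value of $Nb(f)$ is at most a quarter of the old one plus $\tilde O(\Xi)$. It starts at no more than 1. Hence $Nb(f)=\tilde O(\Xi)$ throughout.

In an audit round, the user belongs to the panel with probability $\lambda$. By Lemma 1, given the history before the trial, each of its rounds has expected regret at most
$$b(f)+\frac{2c}\eta+\lambda\cdot\frac{2c}{\lambda\eta}=b(f)+4\sqrt{cq/N}.$$
A trial has $O(L^3)$ batches, so it costs $\tilde O(\Xi)$ in expectation. Summing over at most $L^2$ trials proves the theorem. ∎

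*Proof of Corollary 1.* Each model has a $1/T$-net in the supremum norm of logarithmic size $\tilde O(p_{\mathcal M})$. To build it, enumerate the cluster labels and round the real parameters, or the two factors in the low-rank case. Clip the net to $[0,1]$ and use least squares over it. Integrating (7) gives $p=\tilde O(p_{\mathcal M}+\varepsilon_{\mathcal M}^2T)$. The number of estimators is $K=O(nd)$.

If the shared model contains $f^*$, then $p=\tilde O(d)$, and the first branch of the minimum is $\tilde O(\sqrt{cdT})$.

Every other model has $p_{\mathcal M}\ge n+d$, while $H=n^{2/3}d^{1/3}+1=O(n+d)$. The second branch is therefore $O(\sqrt{cp_{\mathcal M}T})$ when $T\ge p_{\mathcal M}$. For smaller $T$, use $R_T\le T$. ∎

*Proof of Corollary 2.* Take $n=1$ and $B=1$, and let the items be context-action pairs. For each feature map, use ordinary least squares clipped to $[0,1]$. By [10, Theorem 11.3], when responses are bounded and the regression function lies in a linear space of dimension $d_*$, truncated least squares over that space has expected squared error $O(d_*(1+\log N)/N)$ under every design distribution. Thus $p=\tilde O(d_*)$ and $H\le2d_*$. Apply Theorem 1, using $R_T\le T$ when $T<d_*$. ∎

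### 5.5 Proof of the lower bound

*Proof of Theorem 2.* Let $\Psi$ be the minimum in the statement. Put $\ell=\log(2T)$ and $\delta=\kappa\Psi/(\ell\sqrt T)$, so that $\delta\le\kappa$. We take $\kappa\le1/8$ small enough.

An *entry* is a pair of a user and a non-default item. There are $D=n(d-1)\ge nd/2$ entries. The default item always has mean $1/2$. Under $f_0$, every entry has mean $1/2-\delta$. For $\sigma\in\{\pm1\}^D$, the instance $f_\sigma$ gives entry $e$ the mean $1/2-\delta+2\delta\sigma_e$.

*The class.* For a set system of VC dimension $v$ and any probability measure, some multiset of $O(v/\epsilon^2)$ points approximates the measure of every set to within $\epsilon$ [16]. Apply this to halfspaces and the uniform measure on $\{\pm1\}^D$, with $M=e^{p/4}$ and $\epsilon=1/(100M)$. The resulting multiset $\Sigma$ has $O(De^{p/2})\le e^p$ elements when $C_1$ is large. Let $\mathcal F=\{f_\sigma:\sigma\in\Sigma\}$. This class does not depend on the algorithm.

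Let $N=\lceil10\sqrt{BT}/\delta\rceil$, so that $N\delta\le11\sqrt{BT}$. Let $\mathcal E$ be the event that the algorithm makes fewer than $N$ non-default recommendations. Stop the experiment at the $N$-th such recommendation, or at round $T$. Write $P_0$, $P_{\rm unif}$ and $P_\Sigma$ for the laws of the stopped history under $f_0$, under a uniform $\sigma$, and under $\sigma$ drawn from $\Sigma$. By Markov's inequality, $P_0(\mathcal E)\ge0.9$.

*Uniform signs cannot be detected.* Under $P_{\rm unif}$, the next payoff of entry $e$ has conditional mean $1/2-\delta+2\delta\tanh(\xi_e/2)$. Here $\xi_e$ is the log-likelihood ratio of $\sigma_e=1$ against $\sigma_e=-1$ on the past payoffs of $e$.

Under $P_0$, $\xi_e$ is a random walk whose steps have size $O(\delta)$ and mean $O(\delta^2)$. Chernoff's bound and Hoeffding's maximal inequality give an event of probability at least $1-1/T$ on which every entry is offered at most $s=O(\ell T/D)$ times and $|\xi_e|=O(\delta\sqrt{s\ell}+s\delta^2)$ at all times. On this event $\tanh^2(\xi_e/2)=O(s\ell\delta^2)$, a bound that is trivial when $s\delta^2>1$.

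Each non-default recommendation contributes $O(\delta^2\tanh^2(\xi_e/2))$ to the chain rule for relative entropy. Hence
$$\mathrm{KL}(P_0\|P_{\rm unif})=O\big(N\delta^4\ell^2T/D+\delta^2\big)=O\big(\kappa^3\Psi^3\sqrt B/D+\kappa^2\big)=O(\kappa^2),$$
where we used $\Psi^3\le nd/\sqrt B$. For small $\kappa$, Pinsker's inequality gives $P_{\rm unif}(\mathcal E)\ge0.85$.

*The class behaves like uniform signs.* Let $W_\sigma$ be the likelihood ratio of the stopped history under $f_\sigma$ against $f_0$. Each non-default payoff has $\chi^2$-divergence at most $18\delta^2$, and $N\delta^2\le11\kappa p$. So for small $\kappa$,
$$\mathbb E_0W_\sigma^2\le e^{18N\delta^2}\le e^{p/8}.$$
For a fixed history, $\log W_\sigma$ is affine in $\sigma$, so every level set of $W_\sigma$ is a halfspace. The averages of $\min\{W_\sigma,M\}$ over $\Sigma$ and over the whole cube therefore differ by at most $\epsilon M$. Using $(W-M)_+\le W^2/M$, we get, for large $C_1$,
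$$P_\Sigma(\mathcal E)\ge P_{\rm unif}(\mathcal E)-e^{-p/8}-0.01\ge0.8.$$

*Regret.* Fix the users and lists of all $T$ rounds. The set of $\sigma$ for which at least $T/2$ rounds offer an entry with $\sigma_e=1$ is a halfspace of uniform measure at least $1/2$. Its measure under $\Sigma$ is thus at least $0.49$.

With probability at least $1/4$, this event and $\mathcal E$ both occur, and then $R_T\ge\delta(T/2-N)$. The expected regret averaged over $\Sigma$ is therefore at least $\delta T/8-3\sqrt{BT}$. ∎

## 6. Conclusions

When users and short lists arrive independently at random, a recommender need not choose in advance among pooling, clustering, co-clustering, factorization and full personalization. Measuring its own prediction error is cheap enough to set the right amount of exploration for all of them at once.

Several questions remain. Our estimators for the clustered and low-rank models use exhaustive search. Theorem 1 accepts any efficient replacement, and the regret then reflects that estimator's actual error. The logarithmic factors are large, and we have not tested the algorithm experimentally. We also do not determine the price of adaptation for long lists, or for lists that depend on the user or on the past.
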